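# Sharp Quadratic Loss Bounds for On-line Prediction of Linear Functions from Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the instances have norm at most $X$ and that some linear function of norm at most $W$ has total squared error at most $E$. Cesa-Bianchi, Long and Warmuth proved that the optimal worst-case total loss is $E+2WX\sqrt E+(WX)^2$, and asked whether random examples are equally hard. We show that they are not, when losses are measured in expectation and the linear function is fixed before the examples are drawn. The dimension is unrestricted and the learner knows the parameters.

We determine the optimal coefficient of $WX\sqrt E$ in the limit where $\sqrt E/(WX)$ is large and the number of trials is much larger still. It is about $0.930$ for i.i.d. examples with arbitrary labels, and about $0.805$ if the noise also has conditional mean zero. Gradient descent with the best fixed learning rate achieves only $\sqrt2$ and $1$, respectively. In the same limit we obtain the sharp constant for agnostic least squares from an i.i.d. sample, which is $2\varphi^{-5/2}$, where $\varphi$ is the golden ratio. For zero-mean noise without the i.i.d. assumption, we find the exact optimal loss over arbitrarily many trials and show that a retuned gradient descent attains it.

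**Keywords:** on-line prediction, square loss, gradient descent, ridge regression, random examples, lower bounds.

## 1 Introduction

We study on-line prediction over $m$ trials. In trial $t$ the learner

- sees a vector $x_t$ from a real Hilbert space $\mathcal X$,
- announces a number $\hat y_t$,
- is told the label $y_t$ and pays $(\hat y_t-y_t)^2$.

The gradient descent algorithm $\mathbf{GD}_\eta$ starts from $\hat w_1=0$, predicts $\hat y_t=\langle \hat w_t,x_t\rangle$, and sets $\hat w_{t+1}=\hat w_t+\eta(y_t-\hat y_t)x_t$.

Cesa-Bianchi, Long and Warmuth [CLW93] considered sequences with $\|x_t\|\le X$ on which some $w$ with $\|w\|\le W$ has total loss at most $E$. They showed that a suitably tuned $\mathbf{GD}$ loses at most

$$E+2WX\sqrt E+(WX)^2, \tag{1.1}$$

and that an adversary can force this loss on every algorithm. For prediction with expert advice, coin flips are essentially as strong as an adversary [CFH+93]. Section 8 of [CLW93] asks whether independent draws from a natural distribution also suffice here.

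The answer depends on when $w$ is chosen. If it may be chosen after the draw, one can simply randomize Theorem 7.2 of [CLW93]. Draw each instance uniformly from $d\gg m^2$ orthogonal vectors of length $X$, and give it the label $\pm(\sqrt E+WX)/\sqrt m$ by a fair coin. Every algorithm has expected loss at least (1.1). With high probability the instances are distinct, and then some vector of norm $W$ has loss $E$. That vector only memorizes the coins, however, and on this distribution no fixed vector is better than zero.

We therefore require a single target $w$, fixed before the draw, whose *expected* total loss is at most $E$. For a deterministic sequence this is the assumption of [CLW93]. For arbitrary random sequences the optimal loss is still (1.1), because the bound in Theorem 4.1 of that paper is linear in the loss of $w$. We ask how far the coefficient 2 falls when the examples are i.i.d., when the noise has mean zero, or both.

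## 2 Overview of results

Put $\lambda=\sqrt E/(WX)$. Our asymptotic statements refer to the limit

$$\lambda\to\infty,\qquad m/\lambda\to\infty. \tag{2.1}$$

In this range $WX\sqrt E$ is much larger than $(WX)^2$ and much smaller than $m(WX)^2$. It includes the usual statistical setting, in which $W$, $X$ and $E/m$ are fixed and $m\to\infty$.

Call the noise *unbiased* if it has mean zero given the past and the current instance. Under (2.1), the optimal expected total loss is $E+(\kappa+o(1))WX\sqrt E$, with $\kappa$ as follows.

| Examples | Best algorithm | $\mathbf{GD}$, best fixed rate |
|---|---|---|
| arbitrary [CLW93] | $2$ | $2$ |
| unbiased noise | $1$ | $1$ |
| i.i.d. | $\approx0.930$ | $\sqrt2$ |
| i.i.d., unbiased noise | $\approx0.805$ | $1$ |

Every entry is both an upper and a lower bound. With $U(s)=\ln(1+s)-s/(1+s)$, the two decimal entries are exactly

$$2\sqrt{\max_{s>0}\frac{U(s)}{s}}\qquad\text{and}\qquad 2\sqrt{\max_{s>0}\frac{U(s)}{1+s}}.$$

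The algorithm attaining them does not know the distribution and needs only second moments of the labels (Theorem 4.3). The matching lower bounds use uniformly drawn basis vectors and Gaussian noise (Theorem 6.1).

The same two theorems treat the last trial by itself, which is the problem of learning from an i.i.d. sample. With $\sigma^2=E/m$, the optimal expected loss in that trial is

$$\sigma^2+\bigl(2\varphi^{-5/2}+o(1)\bigr)\frac{WX\sigma}{\sqrt m},\qquad \varphi=\frac{1+\sqrt5}2 .$$

The constant is about $0.601$. For unbiased noise it is $1/2$.

For the second row of the table we also have a nonasymptotic answer. If the number of trials is unrestricted, the optimal loss is exactly

$$E+WX\sqrt{E+(WX)^2/4}+(WX)^2/2 \tag{2.2}$$

(Theorems 4.1 and 6.2). The lower bound lets the noise level change with time. Theorem 6.3 shows that the coefficient 1 persists even for i.i.d. Gaussian noise, provided that the instances may depend on the target and on earlier labels.

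The order $WX\sqrt E$ was known for random examples. Upper and lower bounds up to constant factors appear in [SST10] and [Sha15]. Ridge regression under random design is analyzed in [Zha03, HKZ14, MR22, VZ23]. For arbitrary sequences with bounded labels, Vovk [Vov06] obtains the leading constant 2 without knowledge of $W$. For a given instance distribution and unbiased noise, [PWX24] and [AL25] study optimal prediction over ellipsoids, and Mourtada [Mou22] finds the exact minimax risk in finite dimension without a norm constraint. To our knowledge, the last three rows of the table, formula (2.2), and the constant $2\varphi^{-5/2}$ had not been determined. The constant $1/2$ is the one suggested by the classical bias–variance calculation for ridge regression, and we include it for comparison.

We borrow several techniques. Matching a linear filter with a Gaussian prior is due to Pinsker [Pin80]. Spectral filters are standard in regression [BPR07], as is the use of symmetry between training and test examples [Zha03, MR22]. Lattimore [Lat23] showed, for the different problem of confidence intervals, that adaptively chosen instances can make regression harder.

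Section 3 gives the definitions, and Section 4 proves the upper bounds. Section 5 shows that no fixed learning rate is optimal on i.i.d. examples. Section 6 proves the lower bounds for all algorithms, and Section 7 lists open questions.

## 3 Preliminaries

The space $\mathcal X$ is separable. In Sections 5 and 6 it is infinite-dimensional, and $e_1,e_2,\dots$ are orthonormal vectors in it. We write $x\otimes x$ for the operator $u\mapsto\langle x,u\rangle x$.

Fix $E,W,X>0$. An *environment* is a probability law on sequences of $m$ examples such that $\|x_t\|\le X$ and, for some nonrandom *target* $w$,

$$\|w\|\le W,\qquad \sum_t\mathbb E\,(y_t-\langle w,x_t\rangle)^2\le E.$$

It is *unbiased* if this $w$ can be chosen so that $y_t$ has conditional mean $\langle w,x_t\rangle$ given $x_t$ and the earlier examples. It is *i.i.d.* if the pairs $(x_t,y_t)$ are independent and identically distributed.

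Algorithms may be randomized and may depend on $m,E,W,X$. We write $\ell_t=\mathbb E(\hat y_t-y_t)^2$ and $L=\sum_t\ell_t$. Every $o(1)$ is uniform over algorithms and environments.

Dividing the instances by $X$ and the labels by $WX$, **we assume in all proofs that**

$$W=X=1,\qquad E=\lambda^2,\qquad \sigma^2=\lambda^2/m.$$

We treat four i.i.d. *cases* together. Set $c=1$ for the class of all i.i.d. environments and $c=0$ for the unbiased ones. The criterion $\mathcal L$ is either the *total* loss $L$ or the scaled *final* loss $m\ell_m$. Correspondingly, $\omega$ is the uniform measure on $[0,1]$ or the unit mass at 1. For $s>0$ define

$$Q(s)=\int\frac{d\omega(\theta)}{(1+\theta s)^2},\qquad U(s)=\int\frac{\theta s^2\,d\omega(\theta)}{(1+\theta s)^2},$$

and put

$$\nu=\sup_{s>0}\frac{Q(s)U(s)}{1-cQ(s)},\qquad \kappa=2\sqrt\nu. \tag{3.1}$$

Evaluating the integrals gives the following.

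| Criterion | $c$ | $Q(s)$ | $QU/(1-cQ)$ | $\nu$ | $\kappa$ |
|---|---|---|---|---|---|
| total | 1 | $(1+s)^{-1}$ | $U(s)/s$ | $\approx0.2162$ | $\approx0.930$ |
| total | 0 | $(1+s)^{-1}$ | $U(s)/(1+s)$ | $\approx0.1619$ | $\approx0.805$ |
| final | 1 | $(1+s)^{-2}$ | $s/((1+s)^2(2+s))$ | $\varphi^{-5}$ | $2\varphi^{-5/2}$ |
| final | 0 | $(1+s)^{-2}$ | $s^2/(1+s)^4$ | $1/16$ | $1/2$ |

In the first two rows $U$ is the function of Section 2. In the third row the maximum is at the positive root of $s^2+s=1$. In every case,

$$U(s)\le \frac s4,\qquad \int\frac{d\omega(\theta)}{1+\theta s}=Q(s)+\frac{U(s)}s. \tag{3.2}$$

**Fact 3.1 ([And55]):** *If $Z$ is a centered Gaussian vector in $\mathbb R^d$, then $\Pr(\|Z-a\|\le r)\le\Pr(\|Z\|\le r)$ for all $a\in\mathbb R^d$ and $r\geq 0$.*

## 4 Upper bounds for random examples

### 4.1 Retuning gradient descent

**Theorem 4.1:** *Let $1/\beta=1/2+\sqrt{\lambda^2+1/4}$. In every unbiased environment, of any length, the expected total loss of $\mathbf{GD}_{\beta/X^2}$ is at most $(WX)^2/\beta^2$, which equals (2.2).*

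**Proof.** Let $n_t=y_t-\langle w,x_t\rangle$. Expanding the update, as in Lemma 4.1 of [CLW93], gives

$$\|\hat w_t-w\|^2-\|\hat w_{t+1}-w\|^2\ge(2\beta-\beta^2)(y_t-\hat y_t)^2-2\beta(y_t-\hat y_t)n_t.$$

Unbiasedness implies $\mathbb E(y_t-\hat y_t)n_t=\mathbb En_t^2$. Summing over $t$ yields $(2-\beta)L\le1/\beta+2E$. Since $E=(1-\beta)/\beta^2$, the right side is $(2-\beta)/\beta^2$. □

**Theorem 4.2:** *Let $\lambda\ge1$ and $1/\eta=X^2(1+\lambda/\sqrt2)$. In every i.i.d. environment, $\mathbf{GD}_\eta$ satisfies*

$$L\le E+\sqrt2\,WX\sqrt E+4WX\bigl(WX+\sqrt{E/m}\bigr).$$

**Proof.** Let $\Sigma=\mathbb E\,x\otimes x$, $F(u)=\mathbb E(y-\langle u,x\rangle)^2$, $\bar w_t=\mathbb E\hat w_t$ and $D_t=\hat w_t-\bar w_t$. Then

$$\ell_t=F(\bar w_t)+\mathbb E\langle D_t,\Sigma D_t\rangle.$$

The means satisfy $\bar w_{t+1}=\bar w_t-(\eta/2)\nabla F(\bar w_t)$. Since $F$ is convex with a 2-Lipschitz gradient and $\eta\le1$,

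$$F(\bar w_{t+1})-F(w)\le\langle\nabla F(\bar w_t),\bar w_t-w\rangle-\frac\eta4\|\nabla F(\bar w_t)\|^2=\frac{\|\bar w_t-w\|^2-\|\bar w_{t+1}-w\|^2}{\eta}.$$

Also $F(0)\le(\sigma+1)^2$. Hence $\sum_tF(\bar w_t)\le E+2\sigma+1+1/\eta$.

The deviations satisfy $D_{t+1}=(I-\eta\Sigma)D_t+\eta\zeta_t$, where $\zeta_t$ is $(y_t-\hat y_t)x_t$ minus its conditional mean given the past. The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le\ell_t$. Therefore

$$\sum_t\mathbb E\langle D_t,\Sigma D_t\rangle\le\eta^2L\sup_{0<s\le1}\sum_{j\ge0}s(1-\eta s)^{2j}=\frac{\eta L}{2-\eta}.$$

Adding the two estimates and solving for $L$ gives

$$L\le\Bigl(1+\frac1{\sqrt2\lambda}\Bigr)\Bigl(\lambda^2+\frac\lambda{\sqrt2}+2\sigma+2\Bigr)\le\lambda^2+\sqrt2\lambda+4(1+\sigma).\qquad\square$$

### 4.2 Replacing the sample covariance by its mean

To improve on $\mathbf{GD}$ we apply a filter to the sample covariance operator. This operator need not be close to its mean in norm at the scale we need. The next lemma shows that, for suitable filters, the expected loss nevertheless behaves as if it were.

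Given a polynomial $f$, define

$$p(r)=r-r^2f(r),\qquad q(r)=r+r(1-r)f(r). \tag{4.1}$$

Both vanish at 0, and $(1/r-1)p(r)=1-q(r)$.

**Lemma 4.1:** *Let $(z_i,y_i)_{i\le t}$ be i.i.d. with $\|z_i\|^2\le\varepsilon\le1$ and $\mathbb Ey_i^2<\infty$. Put*

$$R_-=\Bigl(I+\sum_{i<t}z_i\otimes z_i\Bigr)^{-1},\qquad \hat w=p(R_-)\sum_{i<t}y_iz_i.$$

*Choose any $v\in\mathcal X$, and define*

$$n_i=y_i-\langle v,z_i\rangle,\qquad g=t\,\mathbb En_1z_1,\qquad \xi_i=n_iz_i-g/t,$$

$$H=t\,\mathbb Ez_1\otimes z_1,\qquad \bar R=(I+H)^{-1},\qquad b=p(\bar R)g-q(\bar R)v.$$

*Let $K^2=\|v\|^2+\|g\|^2+\varepsilon t\,\mathbb En_1^2$ and $\rho=\sqrt\varepsilon+1/\sqrt t$. Then*

$$t\bigl[\mathbb E(\langle\hat w,z_t\rangle-y_t)^2-\mathbb En_1^2\bigr]=\langle b,Hb\rangle-2\langle g,b\rangle+t\,\mathbb E\langle\xi_1,Hp(\bar R)^2\xi_1\rangle+O(\rho K^2).$$

*The implied constant depends only on bounds for the degree and the coefficients of $f$.*

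**Proof.** Write $\|\cdot\|_2$ for the root mean square norm. Let

$$S=\sum_{i\le t}z_i\otimes z_i,\qquad R=(I+S)^{-1},\qquad N=\sum_{i\le t}n_iz_i=g+\sum_{i\le t}\xi_i.$$

Then $t\,\mathbb E\|\xi_1\|^2\le K^2$ and $\|N\|_2\le K$. For $j\ge1$, each of $R^jSR^j$, $\bar R^jH\bar R^j$ and $H\bar R^j$ has operator norm at most 1. Define

$$\Delta=p(R)N-q(R)v,\qquad \bar\Delta=p(\bar R)N-q(\bar R)v,\qquad \Delta_-=\hat w-v.$$

By the identity following (4.1), $\Delta_-=p(R_-)(N-n_tz_t)-q(R_-)v$.

*Step 1: for $u\in\{v,N\}$ and fixed $k$, we have $\|(R^k-\bar R^k)u\|_2=O(\rho K)$.*

Since

$$R^k-\bar R^k=\sum_{j=1}^kR^{k-j}\,R(H-S)\bar R^j,$$

it suffices to bound $R(S-H)\bar R^ju$. Write $S-H=\sum_iA_i$, where $A_i=z_i\otimes z_i-H/t$. The $A_i$ are independent and centered, and every fixed vector $a$ satisfies $\mathbb E\|A_ia\|^2\le\varepsilon\langle a,Ha\rangle/t$. This gives the bound $\sqrt\varepsilon K$ for the nonrandom vectors $u=v$ and $u=g$.

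It remains to treat $u=\sum_l\xi_l$. Put $\psi_l=\bar R^j\xi_l$ and expand

$$(S-H)\sum_l\psi_l=\sum_{i\ne l}A_i\psi_l+\sum_i\langle z_i,\psi_i\rangle z_i-\frac1tH\bar R^j\sum_l\xi_l.$$

Two terms of the first sum are orthogonal in mean square unless they involve the same unordered pair of indices. Its second moment is therefore at most

$$2\sum_{i\ne l}\mathbb E\|A_i\psi_l\|^2\le2\varepsilon t\,\mathbb E\langle\psi_1,H\psi_1\rangle\le2\varepsilon K^2.$$

For the second sum, $\|RSR\|\le1$ implies $\|R\sum_i\alpha_iz_i\|^2\le\sum_i\alpha_i^2$ for all reals $\alpha_i$. After multiplication by $R$, this sum has second moment at most $\varepsilon K^2$. The last term has root mean square norm at most $K/t$. This proves Step 1.

*Step 2: $\|\Delta-\Delta_-\|_2=O(K/\sqrt t)$.*

Telescoping with $R_--R=R_-(z_t\otimes z_t)R$ gives

$$\|(R_-^k-R^k)u\|\le\sum_{j=1}^k|\langle z_t,R^ju\rangle|.$$

For $u\in\{v,N\}$, the vector $R^ju$ is a symmetric function of the $t$ examples. Hence

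$$t\,\mathbb E\langle z_t,R^ju\rangle^2=\mathbb E\langle R^ju,SR^ju\rangle\le K^2.$$

Together with $\|n_tz_t\|_2\le K/\sqrt t$, this proves Step 2.

*Step 3: conclusion.*

Since $\Delta_-$ is independent of example $t$, the left side in the lemma equals

$$t\,\mathbb E\langle z_t,\Delta_-\rangle^2-2\langle g,\mathbb E\Delta_-\rangle.$$

We have $\mathbb E\bar\Delta=b$. By Steps 1 and 2, the second term is $-2\langle g,b\rangle+O(\rho K^2)$.

For the first term, Step 2 gives $\sqrt t\,\|\langle z_t,\Delta_--\Delta\rangle\|_2=O(\sqrt\varepsilon K)$, and symmetry gives $t\,\mathbb E\langle z_t,\Delta\rangle^2=\mathbb E\langle\Delta,S\Delta\rangle$. Now $S=R^{-1}-I$ and $p(0)=q(0)=0$. So $\langle\Delta,S\Delta\rangle$ is a fixed linear combination of terms $\langle u,R^ku'\rangle$ with $k\ge1$ and $u,u'\in\{v,N\}$. Its expectation is thus $O(K^2)$. By Step 1, it is within $O(\rho K^2)$ of

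$$\mathbb E\langle\bar\Delta,H\bar\Delta\rangle=\langle b,Hb\rangle+t\,\mathbb E\langle\xi_1,Hp(\bar R)^2\xi_1\rangle.$$

Combining these estimates proves the lemma. □

### 4.3 Choosing the penalty

Our algorithm imitates ridge regression, with a penalty $a(k)$ in directions whose rescaled covariance eigenvalue is $k$. After a fraction $\theta$ of the trials, the bias and variance factors in such a direction will be

$$B=k(c\theta p-q)^2-2c(c\theta p-q),\qquad V=\theta kp^2. \tag{4.2}$$

**Lemma 4.2:** *In each of the four cases there is a continuous function $a:[0,\infty]\to[1,4]$ with the following property. If $p=1/(a(k)+\theta k)$ and $q=a(k)p$, then $B,V\ge0$ and, for all $k\ge0$,*

$$\int B\,d\omega\le1,\qquad\int V\,d\omega\le\nu.$$

**Proof.** Since $a\ge1\geq c\theta$, we have $c\theta p-q\le0$, so $B\ge0$. By continuity we may assume $k>0$.

Put $s=k/a(k)$. Then $q=1/(1+\theta s)$ and $k(c\theta p-q)-c=-(k+c)q$. Consequently,

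$$\int B\,d\omega=\frac{(k+c)^2Q(s)-c^2}{k},\qquad\int V\,d\omega=\frac{U(s)}k.$$

As $c^2=c$, the first inequality follows from

$$(k+c)Q(s)\le1. \tag{4.3}$$

The second follows from (3.1) whenever (4.3) is an equality. It follows from (3.2) whenever $a(k)\ge1/(4\nu)$. Choose $a$ as follows.

- *Total loss, $c=1$.* Take $a=1$. Then (4.3) is an equality.
- *Total loss, $c=0$.* For $k\ge2$, take $a=k/(k-1)$, which gives equality. For $k\le2$, take $a=2$. Then $k\le1+k/2$, and $\nu\ge U(3)/4>1/8$.
- *Final loss, $c=1$.* For $k\le3$, take $a=1+\sqrt{1+k}$, which gives equality. For $k\ge3$, take $a=3$. Then $1+k\le(1+k/3)^2$, and $\nu>1/12$.
- *Final loss, $c=0$.* Take $a=4$. Then $k\le(1+k/4)^2$, and $\nu=1/16$. □

### 4.4 An optimal algorithm for i.i.d. examples

Change variables from $k$ to $r=1/(1+\theta k)$. The values of $p$ and $q$ in Lemma 4.2 have the form (4.1), with $f$ replaced by

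$$f^*(r,\theta)=\frac{a(k)-1}{1+(a(k)-1)r}.$$

Fix $0<\delta\le1/9$. The function $f^*$ is continuous on $[0,1]\times[\delta,1]$. In (4.1), both $p$ and $q$ are multiples of $r$, and $\theta kr^2=r(1-r)$. Hence $B$ and $V$ are continuous functions of $r$, $\theta$ and the value of $f$, including at $r=0$.

By the Weierstrass theorem there is a polynomial $f_\delta(r,\theta)$ such that replacing $f^*$ by $f_\delta$ changes $B$ and $V$ by at most $\delta$ on this rectangle. Figure 4.1 gives the resulting algorithm.

> **Algorithm SR.**
> Input: $m$, $E$, $\delta$, and one of the four cases.
>
> - Let $\mu=\lambda\sqrt\nu$, and write $z_t=x_t/\sqrt\mu$.
> - On the trials $t<\delta m$, run $\mathbf{GD}$, tuned as in Theorem 4.2 to those trials' share of $E$.
> - On each trial $t\ge\delta m$:
>   1. Let $R=(I+\sum_{i<t}z_i\otimes z_i)^{-1}$.
>   2. Let $\hat w=\bigl(R-R^2f_\delta(R,t/m)\bigr)\sum_{i<t}y_iz_i$.
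>   3. Predict $\hat y_t=\langle\hat w,z_t\rangle$.

*Figure 4.1: The spectral ridge algorithm, in units where $W=X=1$. For total loss with $c=1$ one can take $f_\delta=0$, and step 2 is then ordinary ridge regression.*

**Theorem 4.3:** *Fix one of the four cases and $\epsilon>0$. For a suitable $\delta$ and all sufficiently large $\lambda$ and $m$, algorithm $\mathbf{SR}$ satisfies*

$$\mathcal L\le E+(\kappa+\epsilon)WX\sqrt E$$

*in every environment of the corresponding class.*

**Proof.** Let $w'=\sqrt\mu\,w$, so that $\langle w',z\rangle=\langle w,x\rangle$ and $\|w'\|^2\le\mu$. For $v\in\mathcal X$, write $E_v=m\,\mathbb E(y-\langle v,z\rangle)^2$.

If $c=0$, take $v=w'$. If $c=1$, let $v$ minimize $E_v+\|v\|^2$. In both cases the residual $n=y-\langle v,z\rangle$ satisfies $m\,\mathbb Enz=cv$, and

$$E_v+\|v\|^2+\|v-w'\|^2\le E+\mu. \tag{4.4}$$

For $c=1$, these two statements follow from the first-order condition and strong convexity.

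Let $\Lambda=m\,\mathbb Ez\otimes z$. Consider a trial with $\theta=t/m\ge\delta$. Apply Lemma 4.1 with $\varepsilon=1/\mu$ and $f=f_\delta(\cdot,\theta)$, whose coefficients are bounded uniformly in $\theta$. Here $H=\theta\Lambda$, $g=c\theta v$ and $K^2\le2\|v\|^2+E_v/\mu$. Dividing by $\theta$ gives

$$m\ell_t\le E_v+\langle v,B_\theta(\Lambda)v\rangle+m\,\mathbb E\langle\xi_1,V_\theta(\Lambda)\xi_1\rangle+o(1)\bigl(\|v\|^2+E_v/\mu\bigr), \tag{4.5}$$

where $B_\theta$ and $V_\theta$ are the functions (4.2) of $k$, computed with $f_\delta$.

Neither $v$ nor the law of $\xi_1$ depends on $t$, so we may average $B_\theta$ and $V_\theta$ over the trials before maximizing over $k$. For the total loss, the Riemann sums over $\theta\in[\delta,1]$ converge uniformly in $k\in[0,\infty]$, by compactness. The integrands of Lemma 4.2 are nonnegative, so omitting $[0,\delta)$ preserves its bounds. The averaged factors are therefore eventually at most $1+2\delta$ and $\nu+2\delta$. For the final loss the same bounds hold at $\theta=1$. Note also that $m\,\mathbb E\|\xi_1\|^2\le E_v/\mu$.

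For the total loss, let $\alpha\le\delta$ be the fraction of trials handled by $\mathbf{GD}$. Since $\sigma=o(\lambda)$, Theorem 4.2 shows that these eventually cost at most $\alpha E+2\sqrt\delta\lambda$. For the final loss put $\alpha=0$. For large $\lambda$ and $m$, inequality (4.5) now gives

$$\mathcal L\le\alpha E+2\sqrt\delta\lambda+(1-\alpha)E_v+(1+3\delta)\|v\|^2+(\nu+3\delta)E_v/\mu.$$

Bound $(1-\alpha)(E_v+\|v\|^2)$ by (4.4). The remaining multiple of $\|v\|^2$ is at most

$$4\delta\|v\|^2\le8\delta\mu+8\delta\|v-w'\|^2.$$

The last term is absorbed by the negative term coming from (4.4), because $8\delta\le1-\alpha$. Finally, $E_v\le E+\mu$. Hence

$$\mathcal L\le E+\mu+\nu E/\mu+O(\sqrt\delta\lambda+1),$$

with an absolute implied constant. Since $\mu+\nu E/\mu=\kappa\lambda$, a small enough $\delta$ completes the proof. □

## 5 A comparison to gradient descent with a fixed rate

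The coefficients 1 and $\sqrt2$ of Section 4.1 cannot be improved by tuning $\eta$, even on i.i.d. examples in two dimensions.

**Proposition 5.1:** *Assume (2.1), and let $\eta\ge0$ be any function of $m,E,W,X$. In some unbiased i.i.d. environment, $\mathbf{GD}_\eta$ has $L\ge E+(1-o(1))WX\sqrt E$. In some i.i.d. environment it has $L\ge E+(\sqrt2-o(1))WX\sqrt E$.*

**Proof.** First let $x_t=e_1$, and let the labels be i.i.d. with mean 1 and variance $\sigma^2$. The numbers $D_t=\mathbb E(\hat y_t-1)^2$ satisfy

$$D_1=1,\qquad D_{t+1}=(1-\eta)^2D_t+\eta^2\sigma^2,\qquad L-E=\sum_tD_t.$$

Put $J=\sum_{t=0}^{m-1}(1-\eta)^{2t}$. Then $L-E\ge J$, so both claims hold if $J\ge2\lambda$. Otherwise $J=o(m)$, which forces $0<\eta<2$ and $(1-\eta)^{2m}\le J/m=o(1)$. Solving the recursion gives

$$L-E=J+(m-J)\frac{\eta\sigma^2}{2-\eta}\ge\frac{1-o(1)}2\Bigl(\frac1\eta+\eta\lambda^2\Bigr).$$

This proves the first claim. It also proves the second unless $1/3\le\eta\lambda\le3$, which we now assume.

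Put $\pi=\sqrt\lambda/m$ and $M=1/(\eta\sqrt\lambda)$. With probability $\pi$, let the example be $(e_2,M)$. Otherwise let the instance be $e_1$, with a centered label of variance $\sigma_1^2$, where

$$(1-\pi)\sigma_1^2=\sigma^2-\pi(M-1)^2=(1-o(1))\sigma^2.$$

The target $e_2$ has expected total loss $E$.

The second coordinate of $\hat w_t$ is at mean squared distance

$$M^2(1-\pi\eta(2-\eta))^{t-1}\ge M^2(1-2\pi\eta(t-1))$$

from $M$. On the instances $e_2$, the loss of $\mathbf{GD}$ therefore exceeds that of the target by at least

$$\pi m(2M-1)-\eta(\pi mM)^2=1/\eta-\sqrt\lambda.$$

The first coordinate of $\hat w_t$ has second moment

$$\frac{\eta\sigma_1^2}{2-\eta}\Bigl[1-\bigl(1-(1-\pi)\eta(2-\eta)\bigr)^{t-1}\Bigr].$$

Since $\eta m\to\infty$, the excess on the instances $e_1$ is at least $(1-o(1))\eta\lambda^2/2$. The second claim follows from $1/\eta+\eta\lambda^2/2\ge\sqrt2\lambda$. □

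## 6 Lower bounds

Each construction draws a hidden vector $u$ from a Gaussian prior. It defines an environment whenever $\|u\|$ is small enough, an event $G$ whose probability tends to 1. A lower bound on the average loss given $G$ then holds for at least one fixed $u$. The following lemma lets us condition on $G$.

**Lemma 6.1:** *Suppose that, given the information that determines $\hat y$, the variable $Z$ is Gaussian with a fixed variance $\tau$. If $\Pr(G)\ge1-\epsilon>0$, then $\mathbb E[(\hat y-Z)^2\mid G]\ge(1-2\sqrt\epsilon)\tau$.*

**Proof.** Let $Z_0$ be standard normal and let $A>0$. Fact 3.1 and the inequality $(Z_0^2-A)_+\le Z_0^4/(4A)$ give

$$\mathbb E\min\{(\hat y-Z)^2,A\tau\}\ge\tau\,\mathbb E\min\{Z_0^2,A\}\ge\tau\Bigl(1-\frac3{4A}\Bigr).$$

The complement of $G$ contributes at most $A\tau\epsilon$ to the left side. Take $A=\epsilon^{-1/2}$. □

Our first lower bound matches Theorem 4.3 in all four cases.

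**Theorem 6.1:** *Fix one of the four cases and assume (2.1). For every algorithm there is an environment of the corresponding class in which*

$$\mathcal L\ge E+(\kappa-o(1))WX\sqrt E.$$

*Its instances are uniform on a known set of orthogonal vectors, and its labels are a linear function of the instance plus independent Gaussian noise.*

**Proof.** Fix $s>0$ and $0<\delta<1$, and abbreviate $Q=Q(s)$ and $U=U(s)$. Set

$$\gamma=\frac1{1-cQ},\qquad d=\Bigl\lceil\frac{\gamma m}{\lambda\sqrt s}\Bigr\rceil,\qquad\tau=\frac{(1-\delta)\gamma^2}d,\qquad\sigma_1^2=\sigma^2-\frac{(\gamma-1)^2}d.$$

By (2.1), $d\to\infty$ and $d\sigma^2\to\infty$. In particular $\sigma_1^2/\sigma^2\to1$.

Draw $u\sim N(0,\tau I_d)$. Let $x_t$ be uniform on $e_1,\dots,e_d$, and let $y_t$ be $\langle u,x_t\rangle$ plus independent $N(0,\sigma_1^2)$ noise. The event $G=\{\|u\|\le\gamma\}$ has probability tending to 1. On $G$, the target $w=u/\gamma$ has norm at most 1, and its expected loss per trial is

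$$\sigma_1^2+(1-1/\gamma)^2\|u\|^2/d\le\sigma^2.$$

So each such $u$ defines an i.i.d. environment. It is unbiased when $c=0$, since then $\gamma=1$.

Condition on the instance sequence, which is independent of $u$. If $x_t$ has appeared $N_t$ times before, the posterior variance of $\langle u,x_t\rangle$ is $\tau/(1+\tau N_t/\sigma_1^2)$. We have $\mathbb EN_t\le t/d$ and $\tau m/(d\sigma_1^2)\to(1-\delta)s<s$. Lemma 6.1 and Jensen's inequality show that, on average over $u\in G$,

$$\ell_t\ge\sigma_1^2+(1-o(1))\frac{\tau}{1+st/m}.$$

Using (3.2), we get

$$\mathcal L-E\ge\frac md\Bigl[(1-\delta)\gamma^2\Bigl(Q+\frac Us\Bigr)-(\gamma-1)^2-o(1)\Bigr].$$

Now $m/d\sim\lambda\sqrt s/\gamma$, and $\gamma^2Q-(\gamma-1)^2=\gamma Q$ for both values of $c$. As $\delta\to0$, the coefficient of $\lambda$ therefore tends to

$$\sqrt s\,Q+\frac{\gamma U}{\sqrt s}\ge2\sqrt{\gamma QU}=2\sqrt{\frac{QU}{1-cQ}}.$$

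Taking the supremum over $s$ gives $\kappa$. □

Next we show that Theorem 4.1 is exact.

**Theorem 6.2:** *For all $E,W,X,\epsilon>0$ there is an $m$ such that every algorithm has expected total loss at least (2.2) minus $\epsilon$ in some unbiased environment of length $m$. The instances are fixed in advance and the labels are independent Gaussians.*

**Proof.** Let $\beta$ be as in Theorem 4.1. Fix $0<\delta<1$ and an integer $J$. For large $d$, put

$$\tau_j=\frac{(1-\delta)(1-\beta)^j}d,\qquad\sigma_j^2=\frac{1-\beta}\beta\,\tau_j.$$

Draw $u\sim N(0,\tau_0I_d)$. In pass $j=0,\dots,J-1$, present $e_1,\dots,e_d$, labeled by $u$ with independent $N(0,\sigma_j^2)$ noise. The total noise variance is at most $(1-\beta)/\beta^2=E$. So every $u$ in $G=\{\|u\|\le1\}$ defines an unbiased environment.

Since $\tau_j\sigma_j^2/(\tau_j+\sigma_j^2)=\tau_{j+1}$, each coordinate has posterior variance $\tau_j$ when it is predicted in pass $j$. By Lemma 6.1, as $d\to\infty$ the average loss given $G$ is at least

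$$(1-o(1))\,d\sum_{j<J}(\sigma_j^2+\tau_j)=(1-o(1))\frac{(1-\delta)(1-(1-\beta)^J)}{\beta^2}.$$

Choose $\delta$ small, $J$ large, and then $d$ large. □

Finally we keep the noise level constant. A Gaussian prior alone no longer gives the coefficient 1, because the posterior variance decays as labels arrive. We restore that variance by repeatedly confining the instances to a smaller random subspace that contains the current error. The subspace tells the learner nothing about the sign of the error, and it concentrates the same error in fewer directions.

**Theorem 6.3:** *Assume (2.1). For every algorithm there is an unbiased environment with*

$$L\ge E+(1-o(1))WX\sqrt E,$$

*in which each noise term is $N(0,E/m)$ and is independent of the current instance and the earlier examples. The instances may depend on the target and on earlier labels.*

**Proof.** Fix a rational $0<b<1$ and an integer $J$. Let $d$ be the largest integer not exceeding $bm/\lambda$ for which all $d_j=b^jd$, $j\le J$, are integers. Put

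$$n=\Bigl\lfloor\frac{(1-b)\lambda}b\Bigr\rfloor,\qquad\tau=\frac{(1-b)\sigma^2}{bn}.$$

Then $d\sim bm/\lambda\to\infty$ and $d\tau\to b$. Draw $u\sim N(0,\tau I_d)$. The event $G=\{\|u\|\le1\}$ has probability tending to 1. Every label will be $\langle u,x_t\rangle$ plus fresh $N(0,\sigma^2)$ noise.

The environment maintains a center $a_j$ and a $d_j$-dimensional subspace $\mathcal V_j$ containing $u-a_j$. Initially $a_0=0$ and $\mathcal V_0=\mathbb R^d$. Stage $j=0,\dots,J-1$ has three steps.

1. Make $n$ passes through an orthonormal basis of $\mathcal V_j$, chosen as a function of $\mathcal V_j$ alone.
2. For each basis vector, average the values $y_t-\langle a_j,x_t\rangle$. These averages are the coordinates of a vector $z_j\in\mathcal V_j$. Set $a_{j+1}=a_j+(1-b)z_j$.
3. Draw $\mathcal V_{j+1}$ uniformly among the $d_{j+1}$-dimensional subspaces of $\mathcal V_j$ that contain $u-a_{j+1}$.

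The stages take at most $nd/(1-b)\le m$ trials. Use $x_t=0$ in the remaining ones. Every $u\in G$ now defines an environment of the required kind.

Let $\mathcal F_j$ record the subspaces and labels available at the start of stage $j$. Let $\mathcal F_j^+$ also include the labels of that stage.

*Claim.* There is a constant $C$, depending only on $b$, such that the law of $(\mathcal F_j,u)$ is at most $C^j$ times a probability law $P_j$ with the following property: given $\mathcal F_j$, the vector $u-a_j$ is $N(0,\tau I)$ on $\mathcal V_j$.

The claim holds for $j=0$. Assume it for $j$, and run stage $j$ starting from both the true law and $P_j$. This preserves the domination. The vector $z_j$ is $u-a_j$ plus Gaussian noise of variance $\sigma^2/n=b\tau/(1-b)$ per coordinate. Thus, under $P_j$,

$$u-a_{j+1}\ \text{ is }\ N(0,b\tau I)\ \text{ on }\ \mathcal V_j,\ \text{ given }\mathcal F_j^+. \tag{6.1}$$

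Condition also on $\mathcal V_{j+1}$. By rotation invariance, the direction of $u-a_{j+1}$ is uniform in $\mathcal V_{j+1}$. Its squared length is independent of the direction and has law $b\tau\chi^2_{d_j}$.

Define $P_{j+1}$ by replacing this law of the squared length with $\tau\chi^2_{bd_j}$. The two are gamma laws with the same mean and with shapes $\alpha=d_j/2$ and $b\alpha$. The gamma density with mean 1 and shape $\alpha$ is

$$C_\alpha\,s^{-1}(se^{1-s})^\alpha,\qquad C_\alpha=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}.$$

Since $se^{1-s}\le1$, the ratio of the first density to the second is at most $C_\alpha/C_{b\alpha}$. By Stirling's formula this tends to $b^{-1/2}$, so it is bounded. The claim follows.

Consider one pass of stage $j$. The numbers $\hat y_t-\langle a_{j+1},x_t\rangle$ are the coordinates of a vector $\hat u\in\mathcal V_j$. This vector is determined by $\mathcal F_j^+$ and the learner's independent random choices. Over that pass,

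$$\sum_t(\hat y_t-\langle u,x_t\rangle)^2=\|\hat u-(u-a_{j+1})\|^2.$$

By (6.1), Fact 3.1 and the law of large numbers, this is less than $b^2\tau d_j$ with $P_j$-probability $o(1)$. The true probability is at most $C^j$ times larger, so it is also $o(1)$, and it remains so given $G$.

For fixed $u$, we have $\ell_t=\sigma^2+\mathbb E(\hat y_t-\langle u,x_t\rangle)^2$. Summing over passes and averaging over $u\in G$ gives

$$L-E\ge(1-o(1))\,nb^2\tau\sum_{j<J}d_j=(1-o(1))\,b^2(1-b^J)\lambda.$$

Take $b$ close to 1 and then $J$ large. □

## 7 Discussion and conclusions

Against a target fixed in advance, and in the range (2.1), i.i.d. examples can force less than half of the excess loss in (1.1). Gradient descent with a fixed rate is exactly optimal for arbitrary sequences and for unbiased noise, but it is not optimal for either i.i.d. class. The gain comes from (4.5). An i.i.d. environment must use one covariance operator throughout, so it cannot present the hardest eigenvalue for each trial separately.

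Our i.i.d. results are asymptotic, and we do not know a finite-sample formula comparable to (2.2). Some restriction on $m$ is necessary: when $m=1$, the construction in Theorem 7.1 of [CLW93] is itself i.i.d. and gives the coefficient 2.

Two other questions remain open. Proposition 5.1 concerns only fixed learning rates, and we have not determined how close a decreasing schedule can come to the optimal constants. Also, Theorem 6.3 lets the instances depend on the target. We do not know the optimal coefficient when the noise is i.i.d. Gaussian and the instances are chosen by a known rule that sees only the earlier examples.

## References

[AL25] A. Ayme and B. Loureiro. Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174, 2025.

[And55] T.W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

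[BPR07] F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 23, 2007.

[CFH+93] N. Cesa-Bianchi, Y. Freund, D.P. Helmbold, D. Haussler, R.E. Schapire, and M.K. Warmuth. How to use expert advice. *25th ACM Symposium on Theory of Computing*, 1993.

[CLW93] N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth. Worst-case quadratic loss bounds for on-line prediction of linear functions by gradient descent. Technical Report UCSC-CRL-93-36, UC Santa Cruz, 1993.

[HKZ14] D. Hsu, S.M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14, 2014.

[Lat23] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*, 2023.

[Mou22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2022.

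[MR22] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

[Pin80] M.S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 1980.

[PWX24] R. Pathak, M.J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52, 2024.

[Sha15] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 16, 2015.

[SST10] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 23, 2010.

[Vov06] V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. *Theory and Applications of Models of Computation*, 2006. arXiv:cs/0511058.

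[VZ23] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29, 2023.

[Zha03] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.
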